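\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title{Multiplicative free self-decomposability and unimodality of \\ the spectra of matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a version of Yamazato's theorem for free multiplicative convolution: if $X>0$ has $S$-transform $\exp(-\calR_\lambda(u+1/2))$ with $\lambda$ freely self-decomposable, then $\log X$ is unimodal. For free products of Marchenko-Pastur laws with arbitrary rates $\geq1$ and of their inverses we prove that $\log X$ has a log-concave density. In particular, the limit law of the nonzero singular values of a product of a fixed number of independent Gaussian matrices is unimodal for all aspect ratios. The Fuss-Catalan distribution $\mu(p,r)$, $p>1$, $0<r\leq p$, has this log-concavity property if and only if $r\leq p-1$ or $r=p\geq2$.
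\end{abstract}

\section{Introduction}

For $p\geq1$ and $0<r\leq p$, the \textit{Fuss-Catalan distribution} $\mu(p,r)$ is the probability measure on $(0,\infty)$ with moments
\[
\int x^k\,\mu(p,r)(\rmd x)=\frac{r}{kp+r}\binom{kp+r}{k},\qquad k\geq0,
\]
see \cite{Mlot}. If $\Pi_b$ denotes the Marchenko-Pastur law with rate $b$, then $\mu(n+1,1)=\Pi_1^{\boxtimes n}$. This is the limit law of the squared singular values of a product of $n$ independent square Gaussian matrices. Rectangular factors lead to $\Pi_{b_1}\boxtimes\dots\boxtimes\Pi_{b_n}$, see \cite{Burda,Muller}. For square factors the density has a trigonometric parametrization \cite{FL,HM}, as it does for certain products with truncated unitary factors \cite{Neu}. For general $b_j$ it is described by an algebraic equation of degree $n+1$, which does not readily show how many peaks it has.

For sums, unimodality is explained by self-decomposability. This is Yamazato's theorem \cite{Yam} in classical probability, and the theorem of Hasebe and Thorbj{\o}rnsen \cite{HT} for $\boxplus$. M{\l}otkowski, Sakuma and Ueda \cite{MSU} showed that this explanation seldom applies to the Fuss-Catalan family: $\mu(p,r)$ is freely self-decomposable only for $1\leq p=r\leq2$. Yet they found, by separate computations, that $\mu(p,p)$, $\mu(p,p-1)$ and $\mu(2r,r)$, $r\geq1$, are unimodal. Here we show that there is a self-decomposability adapted to $\boxtimes$, and that it controls the shape of the laws of matrix products.

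The closest earlier work is that of Hasebe, Ueda and Wang \cite{HUW}. They proposed to study unimodality of $\log X$, called \textit{log-unimodality}. For the free positive multiplicative Brownian motion $\sigma_t$ they proved that $\sigma_t\boxtimes\nu$ is log-unimodal if $\nu$ is log-unimodal and invariant under $x\mapsto1/x$, or if $\nu$ has sufficiently short support and $t$ is large. Our results need neither symmetry nor large time, but they concern only $\boxtimes$-infinitely divisible laws, so they do not contain those of \cite{HUW}. We know of no earlier unimodality theorem for products with general aspect ratios.

\subsection{Main results}

We call a law $\mu$ on $(0,\infty)$ \textit{$\boxtimes$-self-decomposable} if
\[
S_\mu(u)=\exp\left(-\calR_\lambda(u+\tfrac12)\right),\qquad -1<u<0,
\]
for a freely self-decomposable $\lambda$ whose free L\'evy measure is carried by $[-2,2]$. Let $T_c\mu$ be the law of the compression of a variable with law $\mu$ by a free projection of trace $c$, and let $\mu^{-1}$ be the image of $\mu$ under $x\mapsto 1/x$. Let $J_{b,c}$ be the Wachter law, the limit law of the Jacobi ensemble (see Section~\ref{sec:ID}). Section~3 is devoted to the following theorem.

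\begin{thm}\label{thm:A}
For probability measures on $(0,\infty)$ we have:
\begin{enumerate}
\item Every $\boxtimes$-self-decomposable distribution is log-unimodal. This applies to every $\mu$ which can be written as $\mu=T_c\mu\boxtimes\rho_c$ for each $c\in(0,1)$.
\item A $\boxtimes$-self-decomposable distribution remains log-unimodal after free multiplication by finitely many laws $J_{b,c}$ and $J_{b,c}^{-1}$, each with its own parameters $b,c\geq1$.
\item $\Pi_1\boxtimes\Pi_1^{-1}\boxtimes\nu$ is log-unimodal for every $\boxtimes$-infinitely divisible $\nu$.
\end{enumerate}
\end{thm}

The choice of the class matters. If one only copies the classical condition on the L\'evy measure of $\log X$, then the first statement becomes false (Proposition~\ref{prop:counter}).

We say that the law of $X>0$ is \textit{multiplicatively log-concave} if $\log X$ is constant or has a log-concave density. In Section~4 we prove this stronger property for Gaussian products.

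\begin{thm}\label{thm:B}
Let $t\geq0$ and let $b_i,s_i,c_j,t_j$ be real numbers, all at least $1$. Then
\[
\sigma_t\boxtimes\Pi_{b_1}^{\boxtimes s_1}\boxtimes\dots\boxtimes\Pi_{b_n}^{\boxtimes s_n}
\boxtimes(\Pi_{c_1}^{-1})^{\boxtimes t_1}\boxtimes\dots\boxtimes(\Pi_{c_m}^{-1})^{\boxtimes t_m}
\]
is multiplicatively log-concave. If $X$ has this law, then $X^d$ is unimodal for every real $d\neq0$.
\end{thm}

In Section~5 we return to the Fuss-Catalan family.

\begin{thm}\label{thm:C}
Let $p>1$ and $0<r\leq p$.
\begin{enumerate}
\item If $r\geq1$ then $\mu(p,r)$ is $\boxtimes$-self-decomposable.
\item $\mu(p,r)$ is multiplicatively log-concave if and only if either $r\leq p-1$ or $r=p\geq2$.
\end{enumerate}
\end{thm}

Since $\Pi_1^{\boxtimes s}=\mu(1+s,1)$, the bound $1$ on the exponents in Theorem~\ref{thm:B} cannot be lowered.

Throughout, $\calP_+$ is the set of probability measures on $(0,\infty)$, $\C^\pm$ are the open upper and lower half-planes, and $I:=(-\frac12,\frac12)$. Logarithms and arguments take their principal values.

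\section{Preliminaries on free multiplicative convolution}

\subsection{Unimodality and the $S$-transform}

A law on $\R$ is \emph{unimodal} if, apart from a possible atom at some point $x_0$, it has a density which is non-decreasing to the left of $x_0$ and non-increasing to the right. The unimodal laws form a weakly closed set, and so do the log-concave laws together with the point masses \cite{DJ}. Hence log-unimodality and multiplicative log-concavity pass to weak limits in $\calP_+$.

We recall some facts from \cite{BV}. For $\mu\in\calP_+$ the function
\[
\psi_\mu(z)=\int\frac{zx}{1-zx}\,\mu(\rmd x)
\]
is an increasing bijection of $(-\infty,0)$ onto $(-1,0)$. The \emph{$S$-transform} $S_\mu(u)=\frac{1+u}{u}\psi_\mu^{-1}(u)$ is positive, analytic and non-increasing on $(-1,0)$. It determines $\mu$, and $S_{\mu\boxtimes\nu}=S_\mu S_\nu$. We put
\[
\ell_\mu(v):=-\log S_\mu(v-\tfrac12),\qquad v\in I.
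\]
From $\psi_{\mu^{-1}}(z)=-1-\psi_\mu(1/z)$ we get $\ell_{\mu^{-1}}(v)=-\ell_\mu(-v)$. We will use the following standard continuity property.

\begin{lem}\label{lem:cont}
If $\mu_n\in\calP_+$ and $S_{\mu_n}$ converges pointwise to $S\colon(-1,0)\to(0,\infty)$, then $\mu_n$ converges weakly to some $\mu\in\calP_+$ with $S_\mu=S$.
\end{lem}
\begin{proof}
For fixed $u$ the points $z_n=\psi_{\mu_n}^{-1}(u)$ converge to $z=uS(u)/(1+u)<0$. The equality $\psi_{\mu_n}(z_n)=u$ gives $\mu_n([1/|z_n|,\infty))\leq2|u|$ and $\mu_n((0,1/|z_n|])\leq2(1+u)$. Taking $u$ near $0$ and near $-1$, we see that $(\mu_n)$ is tight in $(0,\infty)$. Every limit point $\mu$ satisfies $\psi_\mu(z)=u$, that is, $S_\mu=S$.
\end{proof}

\subsection{$\boxtimes$-infinitely divisible distributions}\label{sec:ID}

Bercovici and Voiculescu described the laws which have $\boxtimes$-roots of every order. In our notation their result reads as follows.

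\begin{thm}[Section 6 in \cite{BV}]\label{thm:BV}
The functions $\ell_\mu$ of the $\boxtimes$-infinitely divisible $\mu\in\calP_+$ are exactly the real functions on $I$ which extend analytically to $\C^+\cup I\cup\C^-$ with nonnegative imaginary part on $\C^+$. Equivalently,
\begin{equation}\label{eq:LK}
\ell_\mu(v)=\eta+av+\int_{\R\setminus I}\left(\frac1{t-v}-\frac1t\right)\kappa(\rmd t),
\end{equation}
where $\eta\in\R$, $a\geq0$ and $\kappa$ is a positive measure with $\int t^{-2}\kappa(\rmd t)<\infty$.
\end{thm}

The triplets $(a,\eta,\kappa)$ add under $\boxtimes$, they are multiplied by $s$ in the power $\mu^{\boxtimes s}$, and passing to $\mu^{-1}$ reflects $\kappa$. When $\kappa$ has a density we denote it by $K$. Our basic examples, with $t\geq0$ and $b,c\geq1$, are
\begin{equation}\label{eq:examples}
\begin{aligned}
S_{\sigma_t}(u)&=e^{-t(u+1/2)}, & a&=t, & K&=0,\\
S_{\Pi_b}(u)&=\frac1{u+b}, & a&=0, & K&=\mathbf 1_{(-\infty,\,1/2-b)},\\
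S_{J_{b,c}}(u)&=\frac{u+b+c}{u+b},\qquad & a&=0,\qquad & K&=\mathbf 1_{(1/2-b-c,\,1/2-b)}.
\end{aligned}
\end{equation}
Here $J_{b,c}$ is the limit spectral law of $(W_1+W_2)^{-1}W_1$ for independent $N\times N$ Wishart matrices with $bN$ and $cN$ degrees of freedom \cite{Wachter}. It also describes the squared singular values of truncated Haar unitary matrices.

\subsection{$\boxtimes$-self-decomposable distributions}

The substitution $x=1/t$ turns the right hand side of \eqref{eq:LK} into the free L\'evy-Khintchine formula for the $R$-transform $\calR_\lambda(v)$ of a freely infinitely divisible law $\lambda$. The free L\'evy measure of $\lambda$ is the image of $\kappa$. Thus $\ell_\mu=\calR_\lambda$ defines an isomorphism between the $\boxtimes$-infinitely divisible laws in $\calP_+$ and the freely infinitely divisible laws with L\'evy measure in $[-2,2]$. Exponential maps of this kind were considered by C\'ebron \cite{Ceb} on the circle and, without the shift by $\frac12$, by Friedrich \cite{Fri} on the half-line.

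\subsubsection{L\'evy measure}

The law $\lambda$ is freely self-decomposable if and only if its free L\'evy measure is $k(x)|x|^{-1}\rmd x$, with $k$ non-increasing in $|x|$ on each side of $0$, see \cite{BNT}. Since $\kappa(\rmd t)=k(1/t)|t|^{-1}\rmd t$, our definition can be restated as follows.

\begin{defn}\label{def:SD}
A law $\mu\in\calP_+$ is \emph{$\boxtimes$-self-decomposable} if it is $\boxtimes$-infinitely divisible and $\kappa=K(t)\,\rmd t$, where $|t|K(t)$ is non-decreasing in $|t|$ on each of the two half-lines of $\R\setminus I$.
\end{defn}

\subsubsection{Free compressions}

Dilations act on $S$-transforms by constant factors, so they do not lead to a useful notion of self-decomposability for $\boxtimes$. Compressions do. The law $T_c\mu$ is the dilation of $\mu^{\boxplus1/c}$ by the factor $c$, and $S_{T_c\mu}(u)=S_\mu(cu)$, see \cite{BN}. In particular $T_c$ is a homomorphism for $\boxtimes$.

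\begin{prop}\label{prop:corner}
For $\mu\in\calP_+$ the following are equivalent, and they imply that $\mu$ is $\boxtimes$-self-decomposable.
\begin{enumerate}[{\rm (i)}]
\item For every $c\in(0,1)$ there is $\rho_c\in\calP_+$ with $\mu=T_c\mu\boxtimes\rho_c$.
\item $\mu$ is $\boxtimes$-infinitely divisible and $\kappa=K(t)\,\rmd t$, with $K$ non-decreasing in $|t|$ on each half-line.
\end{enumerate}
\end{prop}
\begin{proof}
Put $\Lambda=-\log S_\mu$. Assume (ii) and let $K_0(t)=K(t+\frac12)$, with $K=0$ on $I$. For $u\in\C^+$,
\[
\Im\big(\Lambda(u)-\Lambda(cu)\big)=a(1-c)\Im u+\int_\R\frac{\Im u}{|u-t|^2}\big(K_0(t)-K_0(ct)\big)\,\rmd t\geq0 .
\]
By Theorem~\ref{thm:BV}, $S_\mu(u)/S_\mu(cu)$ is an $S$-transform, which gives (i).

Assume (i) and fix an integer $k\geq1$. The $S$-transform of $(\rho_{1-1/(kn)})^{\boxtimes n}$ tends to $\exp(-u\Lambda'(u)/k)$ as $n\to\infty$. By Lemma~\ref{lem:cont} this limit is an $S$-transform for every $k$, so Theorem~\ref{thm:BV} applies to $u\Lambda'(u)$. On $(-1,0)$ this function is non-decreasing and nonpositive, hence it has a finite limit $-b\leq0$ at $0$. Its Nevanlinna representation can therefore be written as
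\[
u\Lambda'(u)=-b+au+\int\left(\frac1{t-u}-\frac1t\right)\kappa_0(\rmd t),
\]
with $a\geq0$ and $\kappa_0$ carried by $(-\infty,-1]\cup(0,\infty)$. Dividing by $u$ and using Fubini's theorem we get
\[
\Lambda'(u)=a+\int_\R\frac{K_0(x)}{(x-u)^2}\,\rmd x .
\]
Here $K_0(x)=b+\int_{(0,x]}t^{-1}\kappa_0(\rmd t)$ for $x>0$, and $K_0(x)=\int_{[x,0)}|t|^{-1}\kappa_0(\rmd t)$ for $x<0$. This is (ii). Clearly (ii) implies the condition in Definition~\ref{def:SD}.
\end{proof}

\section{Log-unimodality}

This section contains the proof of Theorem~\ref{thm:A}. In Section~3.1 we express the density of $\log X$ as the height of a curve in $\C^+$. The hyperbola $\Re(v^2)=\frac14$ splits this curve into two parts. In Section~3.2 we show that between the branches of the hyperbola every critical point is a maximum, whatever $\kappa$ is. In Section~3.3 we use the assumptions on $\kappa$ to exclude critical points elsewhere. Section~3.4 concludes the proof and Section~3.5 gives a counterexample.

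\subsection{The density of $\log X$}

Let $X$ have a $\boxtimes$-infinitely divisible law $\mu$ with triplet $(a,\eta,\kappa)$. In Sections 3.1--3.3 we assume that $a>0$. Define
\[
L(v):=\log(v+\tfrac12)-\log(v-\tfrac12)+\ell_\mu(v),\quad v\in\C^+,\qquad
\Gamma:=\{v\in\C^+:\Im L(v)=0\}.
\]
For $v=s+ih\in\C^+$ and $t\in\R$ let $\theta(t):=\arg(v-t)$. This function increases from $0$ to $\pi$, and $\theta'(t)=h|v-t|^{-2}$. We put
\[
\alpha:=\theta(-\tfrac12),\qquad\beta:=\theta(\tfrac12),\qquad\omega:=\beta-\alpha,\qquad\Phi:=\alpha+\beta .
\]
Thus $\omega$ is the angle subtended by $I$ at $v$, and $v^2-\frac14=|v^2-\frac14|e^{i\Phi}$. Let $\tau$ be the image of $h|v-t|^{-2}\kappa(\rmd t)$ under $\theta$, plus the atom $ah\delta_0$. It is a finite measure on $[0,\alpha]\cup[\beta,\pi]$. For a continuous function $F$ on $[0,\pi]$ write
\[
\langle F\rangle:=\int F\,\rmd\tau-\int_\alpha^\beta F(\theta)\,\rmd\theta .
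\]
We have $\log(v+\frac12)-\log(v-\frac12)=-\int_I(t-v)^{-1}\rmd t$ and $h/(v-t)=e^{-i\theta}\sin\theta$. Hence \eqref{eq:LK} gives
\begin{equation}\label{eq:brackets}
\Im L(v)=\langle1\rangle,\qquad hL'(v)=\langle e^{-2i\theta}\rangle,\qquad
h^2\Im L''(v)=\langle2\sin\theta\sin3\theta\rangle=\langle\cos2\theta-\cos4\theta\rangle .
\end{equation}
Note that
\begin{equation}\label{eq:chord}
\cos\omega-\cos(2\theta-\Phi)\quad\text{is negative on $(\alpha,\beta)$ and nonnegative on $[0,\alpha]\cup[\beta,\pi]$.}
\end{equation}
On $\Gamma$ we have $\langle1\rangle=0$, and therefore
\begin{equation}\label{eq:nonzero}
\Re\big(e^{i\Phi}hL'(v)\big)=\langle\cos(2\theta-\Phi)-\cos\omega\rangle<0,\qquad v\in\Gamma .
\end{equation}
In particular $L'\neq0$ on $\Gamma$.

Descriptions of a density by a boundary curve are well known, see \cite{HT} for $\boxplus$ and \cite{BWZ,Zhong} for $\boxtimes$. We include a proof of the version that we need.

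\begin{lem}\label{lem:density}
The variable $\log X$ has a continuous density $f$. Near each point at which $f>0$ we have $\pi f(y)=\Im v(y)$, where $v(y)\in\Gamma$ is analytic and $L(v(y))=y$. Consequently
\begin{equation}\label{eq:fprime}
\pi f'(y)=\Im\frac1{L'(v)},\qquad \pi f''(y)=-\Im\frac{L''(v)}{L'(v)^3},\qquad v=v(y).
\end{equation}
If $\kappa\geq\varepsilon\,\rmd t$ on $\R\setminus I$ for some $\varepsilon>0$, then $f>0$ on $\R$.
\end{lem}
\begin{proof}
The function $V(z):=\frac12+\psi_\mu(1/z)=\frac12+\int\frac{x}{z-x}\mu(\rmd x)$ maps $\C^\mp$ into $\C^\pm$ and $(-\infty,0)$ onto $I$. By the definition of $S_\mu$,
\begin{equation}\label{eq:V}
\log(-z)=\log(\tfrac12+V(z))-\log(\tfrac12-V(z))+\ell_\mu(V(z)),\qquad z<0 .
\end{equation}
Analytic continuation gives $L(V(z))=\log z$ on $\C^-$. So at $v=V(z)$, $z\in\C^-$, we have $\Im L(v)<0$, that is, $\tau([0,\pi])<\omega$. In particular $ah<\omega\leq h/\mathrm{dist}(v,I)^2$, and $V$ is bounded on $\C^-$.

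Fix $x>0$. Suppose that $V(z_n)\to v\in\C^+$ along some sequence $z_n\to x$ in $\C^-$. Then $L(v)=\log x$, so $v\in\Gamma$ and $L$ has a local inverse there. For large $n$ we have $V(z)=L^{-1}(\log z)$ near $z_n$. By the identity theorem this holds in a lower half-disc centered at $x$, so $V$ extends analytically to $x$. If there is no such sequence, then $\Im V(z)\to0$ as $z\to x$. Thus $\Im V$ extends continuously to $(0,\infty)$, and Stieltjes inversion gives $\pi f(y)=\Im V(e^y-i0)$. This proves all but the last statement.

Assume that $\kappa\geq\varepsilon\,\rmd t$ on $\R\setminus I$ and $f(\log x)=0$. Then there are $z_n\to x$ for which $v_n=V(z_n)$ tends to some $t_0\in\R$, while $L(v_n)\to\log x$. If $|t_0|<\frac12$ then $\Im L(v_n)\to-\pi$, and if $|t_0|>\frac12$ then $\liminf\Im L(v_n)\geq\pi\varepsilon$. Both are impossible. If $t_0=\frac12$, then at $v=v_n$ we have
\[
\Re\int_{[1/2,1]}\frac{\kappa(\rmd t)}{t-v}\geq-\frac{(s-\frac12)_+}{h}\,\tau([0,\pi])\geq-\beta\,(\cot\beta)_+\geq-1 .
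\]
The remaining part of $\ell_\mu$ is analytic at $\frac12$. Hence $\Re L(v_n)\to+\infty$, again a contradiction. The case $t_0=-\frac12$ is symmetric.
\end{proof}

\subsection{Critical points with $\Re(v^2)<1/4$: 3 cases}

By \eqref{eq:fprime}, the critical points of $f$ in $\{f>0\}$ correspond to points of $\Gamma$ at which $L'$ is real. The next statement makes no assumption on $\kappa$.

\begin{prop}\label{prop:inner}
Suppose that $v\in\Gamma$, $\Re(v^2)<\frac14$ and $L'(v)\in\R$. Then $L'(v)>0$ and $\Im L''(v)>0$.
\end{prop}
\begin{proof}
We have $q:=-\cos\Phi\in(0,1]$, so $L'(v)>0$ by \eqref{eq:nonzero}. For $c\in\R$ put
\[
F_c(\theta):=\big(c-\cos(2\theta-\Phi)\big)\Big(2c+\frac1q+2\cos(2\theta+\Phi)\Big).
\]
Expanding the product, we see that $F_c(\theta)-(\cos2\theta-\cos4\theta)$ is a linear combination of $1$ and $\sin2\theta$. By assumption $\langle1\rangle=\langle\sin2\theta\rangle=0$. Hence
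\[
h^2\Im L''(v)=\langle F_c\rangle\qquad\text{for every }c\in\R .
\]
Let $c_0:=1-\frac1{2q}$. The second factor of $F_c$ is nonnegative when $c\geq c_0$.

\smallskip
\emph{Case I: $\cos\omega\geq c_0$.} Take $c=\cos\omega$. By \eqref{eq:chord}, $F_c\geq0$ on the support of $\tau$ and $F_c<0$ almost everywhere on $(\alpha,\beta)$. So $\langle F_c\rangle>0$.

\smallskip
\emph{Case II: $\omega>2\pi/3$.} Then $\alpha<\pi/3$ and $\beta>2\pi/3$, so $2\sin\theta\sin3\theta$ is positive on $(0,\alpha]\cup[\beta,\pi)$. Its integral over $(0,\pi)$ is zero, hence its integral over $(\alpha,\beta)$ is negative. So $\langle2\sin\theta\sin3\theta\rangle>0$.

\smallskip
\emph{Case III: $\cos\omega<c_0$ and $\omega\leq2\pi/3$.} Take $c=c_0$. Again $F_c\geq0$ on the support of $\tau$. Substituting $\phi=2\theta-\Phi$ and discarding the odd part, we obtain
\[
\langle F_{c_0}\rangle\geq-\int_\alpha^\beta F_{c_0}\,\rmd\theta
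=2\int_0^\omega(\cos\phi-c_0)(1+\cos2\Phi\cos\phi)\,\rmd\phi .
\]
The last integrand is nonpositive on $[\omega,2\pi/3]$, so we may replace $\omega$ by $2\pi/3$ to get a lower bound. The mean values of $\cos\phi$ and $2\cos^2\phi$ on $[0,2\pi/3]$ are $j:=\frac{3\sqrt3}{4\pi}\in(\frac25,\frac12)$ and $1-\frac j2$. Therefore
\begin{align*}
\frac3{2\pi}\langle F_{c_0}\rangle
&\geq2j-2c_0+(2q^2-1)\Big(1-\frac j2-2c_0j\Big)\\
&=\frac{1-j}q+2jq+(2-5j)q^2+\frac92j-3\\
&\geq2\sqrt{2j(1-j)}-1-\frac j2>\frac{4\sqrt3}5-\frac54>0 .
\end{align*}
Here we used the inequality of arithmetic and geometric means, and $(2-5j)q^2\geq2-5j$.
\end{proof}

\subsection{Absence of critical points with $\Re(v^2)\geq1/4$}

\begin{defn}
A measure on $[\frac12,\infty)$ is \emph{admissible} if it has the form $K(t)\,\rmd t+\kappa'$, where $tK(t)$ is nonnegative and non-decreasing, and $\kappa'$ is a positive measure with the following property: either $\kappa'=0$, or for some $c\geq\frac12$ it is carried by $[c,\infty)$ and satisfies $\kappa'\geq\rmd t$ on $(c,c+1)$. A measure on $\R\setminus I$ is \emph{admissible} if both it and its reflection have admissible restrictions to $[\frac12,\infty)$.
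\end{defn}

Finite sums of admissible measures are admissible: one takes the smallest of the numbers $c$.

\begin{prop}\label{prop:outer}
If $\kappa$ is admissible, $v\in\Gamma$ and $\Re(v^2)\geq\frac14$, then $L'(v)\notin\R$.
\end{prop}
\begin{proof}
Passing from $\mu$ to $\mu^{-1}$ replaces $L(v)$ by $-\overline{L(-\bar v)}$, so we may assume that $s>0$. Then $\omega<\Phi\leq\pi/2$. Put
\[
\xi:=\frac1\omega\int_\alpha^\beta\sin2\theta\,\rmd\theta=\frac{\sin\omega}\omega\sin\Phi>0,\qquad
Q(t):=\big(\xi-\sin2\theta(t)\big)\frac h{|v-t|^2}.
\]
Since $\tau$ has mass $\omega$, \eqref{eq:brackets} gives
\[
h\Im L'(v)=\int(\xi-\sin2\theta)\,\rmd\tau=ah\xi+\int Q\,\rmd\kappa .
\]
It suffices to show that each of the three parts of $\kappa$ contributes a nonnegative amount. Note that $Q(t)>0$ for $t\geq s$, because there $\theta(t)\geq\pi/2$.

\smallskip
\emph{The part on $(-\infty,-\frac12]$.} We have $\alpha<\beta\leq\frac\pi2-\alpha$. Hence $\xi\geq\sin2\alpha\geq\sin2\theta$ for $0\leq\theta\leq\alpha$, and $Q\geq0$ on this half-line.

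\smallskip
\emph{The part $\kappa'$.} If $\kappa'\neq0$, then the angle subtended by $(c,c+1)$ at $v$ is at most $\tau([0,\pi])=\omega$. The angle subtended by a unit interval decreases strictly with the distance of its midpoint from $s$. Comparing with $I$, we get $|c+\frac12-s|\geq s$. So $s\leq\frac12(c+\frac12)\leq c$, and $Q>0$ on $[c,\infty)$.

\smallskip
\emph{The part $K(t)\,\rmd t$.} The function $K$ is a positive mixture of the functions $t^{-1}\mathbf 1_{(c,\infty)}(t)$, $c\geq\frac12$. So we have to show that $\int_c^\infty Q(t)t^{-1}\rmd t\geq0$, and we may assume that $\frac12\leq c<s$. Let $\gamma:=\pi-\theta(c)>\pi/2$ and $A:=\log(|c-v|/c)$. Then
\[
P:=\int_c^\infty\frac{h\,\rmd t}{t|v-t|^2}=-\Im\frac{\log(1-v/c)}v=\frac g{|v|^2},\qquad g:=s\gamma+hA>0 .
\]
Since $h\,\partial_s|v-t|^{-2}=-|v-t|^{-2}\sin2\theta(t)$, we have
\begin{equation}\label{eq:Qint}
\int_c^\infty Q(t)\frac{\rmd t}t=\xi P+h\,\partial_sP=\frac{h\,\partial_sg-(\xi_0-\xi)g}{|v|^2},\qquad \xi_0:=\frac{2sh}{|v|^2}=\sin\arg(v^2).
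\end{equation}
Both $\gamma$ and $A$ increase with $s$ for $s>c$, so $\partial_sg\geq\gamma$. From $\arg(v^2)\leq\Phi\leq\pi/2$ we get $\sin\Phi\geq\xi_0$, and thus
\[
\xi_0-\xi\leq\xi_0\delta,\qquad\delta:=1-\frac{\sin\omega}\omega .
\]
We bound $\delta$ in two ways. First, $\delta\leq1-2/\pi<0.37$. Second, $I$ lies in the disc of radius $\frac12$ about $0$ and $|v|>\frac12$, so $\sin(\omega/2)\leq1/(2|v|)$. Together with $\frac{\sin\omega}{\omega}\geq\cos^2\frac\omega2$ this gives $\delta\leq(2|v|)^{-2}$. Moreover $A\leq\log(2|v|)$, hence $\delta A\leq1/(2e)<0.19$. Using $\xi_0s\leq2h$ and $\xi_0\leq1<\gamma$, we conclude that
\[
(\xi_0-\xi)g\leq\xi_0\delta s\gamma+\xi_0h\,\delta A\leq(0.74+0.19)\,h\gamma<h\,\partial_sg .
\]
So \eqref{eq:Qint} is positive.
\end{proof}

\subsection{Log-unimodality for admissible L\'evy measures}

Propositions~\ref{prop:inner} and~\ref{prop:outer} together yield

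\begin{thm}\label{thm:admissible}
A $\boxtimes$-infinitely divisible law in $\calP_+$ with admissible $\kappa$ is log-unimodal.
\end{thm}
\begin{proof}
Replace $a$ by $a+\varepsilon$ and $\kappa$ by $\kappa+\varepsilon\mathbf 1_{\R\setminus I}\,\rmd t$, which is still admissible. By Lemma~\ref{lem:cont} it suffices to treat these laws for every $\varepsilon>0$. By Lemma~\ref{lem:density} the density $f$ is then positive and analytic on $\R$.

Suppose that $f'(y)=0$ and let $v=v(y)$. Then $L'(v)$ is real, so $\Re(v^2)<\frac14$ by Proposition~\ref{prop:outer}. Now Proposition~\ref{prop:inner} and \eqref{eq:fprime} give $f''(y)<0$. Thus every critical point of $f$ is a strict local maximum. There can be only one such point, so $f$ is unimodal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
For a $\boxtimes$-self-decomposable law, $\kappa$ is admissible with $\kappa'=0$. Together with Proposition~\ref{prop:corner} this gives (1). For $J_{b,c}$ and $J_{b,c}^{-1}$ the measure $\kappa$ is Lebesgue measure on an interval of length $c\geq1$, so it is admissible, and (2) follows. In (3) we have $\kappa\geq\rmd t$ on all of $\R\setminus I$, so on each half-line the whole measure can be taken as $\kappa'$.
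\end{proof}

\subsection{The classical condition is not sufficient}

The law $(1-\varepsilon)\delta_1+\varepsilon\delta_{e^y}$ has $\ell(v)=\varepsilon/(t-v)+O(\varepsilon^2)$ with $t=\frac12\coth\frac y2$. So the measure which corresponds to the classical L\'evy measure of $\log X$ is the pull-back of $\kappa$ under $y\mapsto\frac12\coth\frac y2$. If it has density $n(y)$, then
\[
|t|K(t)=n(y)\sinh|y| .
\]
Thus Definition~\ref{def:SD} requires $n(y)\sinh|y|$ to be non-increasing in $|y|$ on each side of $0$. Yamazato's theorem requires this only of $|y|\,n(y)$. In the free case that is too little.

\begin{prop}\label{prop:counter}
There is a $\boxtimes$-infinitely divisible law which is not log-unimodal, although $|y|\,n(y)$ is non-increasing in $|y|$ on each side of $0$.
\end{prop}
\begin{proof}
For $T>1$ take $n(y)=(2y\log T)^{-1}\mathbf 1_{(0,T)}(y)$, and define $\mu_T$ by
\[
\ell_{\mu_T}(v)=\int_0^T\frac{n(y)\,\rmd y}{\frac12\coth\frac y2-v}.
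\]
As $T\to\infty$ this tends to $1/(1-2v)$. By Lemma~\ref{lem:cont}, $\mu_T$ tends to the law $\mu$ with $\ell_\mu(v)=1/(1-2v)$, and it suffices to show that $\mu$ is not log-unimodal.

With $w=1/(V(z)-\frac12)$, equation \eqref{eq:V}, which holds for every law in $\calP_+$, becomes $z=(1+w)e^{-w/2}$. The right hand side has positive derivative on $(-\infty,1)$ and maps this interval onto $(-\infty,2/\sqrt e)$. So the Cauchy transform $(1+1/w(z))/z$ of $\mu$ continues meromorphically across $(0,2/\sqrt e)$, with real values. Its only pole there is $z=1$, with residue $\frac12$. Hence $\mu$ has mass $\frac12$ at $1$ and mass $\frac12$ on $[2/\sqrt e,\infty)$, and its support is disconnected.
\end{proof}

\section{Log-concavity for Gaussian products}

We now prove Theorem~\ref{thm:B} in a more general form. In Section~4.1 we write $(\log f)''$ as a trigonometric integral, and in Section~4.2 we determine the sign of the integrand. Section~4.3 contains the conclusions. In Sections 4.1 and 4.2 we assume that $a>0$, that $\kappa=K(t)\,\rmd t$, and that
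\begin{equation}\label{eq:gap}
\text{$K$ is non-decreasing in $|t|$ on each half-line and takes no value in $(0,1)$.}
\end{equation}

\subsection{The second derivative of $\log f$}

Let $U$ be the positive measure on $\R\setminus I$ for which, after changing $K$ at its jumps, $K(t)=U([\frac12,t])$ for $t\geq\frac12$ and $K(t)=U([t,-\frac12])$ for $t\leq-\frac12$. Put $M:=U+\delta_{-1/2}+\delta_{1/2}$. By Fubini's theorem,
\begin{equation}\label{eq:Lprime}
L'(v)=a+\int\frac{\sgn t}{t-v}\,M(\rmd t).
\end{equation}
Fix $y$ with $f(y)>0$ and let $v=v(y)\in\Gamma$. For $t\in\R\setminus I$ let $\gamma(t)$ be the angle subtended at $v$ by the half-line which starts at $t$ and points away from $I$. Thus $\gamma(t)=\theta(t)$ for $t<0$ and $\gamma(t)=\pi-\theta(t)$ for $t>0$, and $\gamma$ decreases with $|t|$ on each half-line. Put $\gamma_\pm:=\gamma(\pm\frac12)$. Then
\begin{equation}\label{eq:angles}
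\gamma_-+\gamma_++\omega=\pi,\qquad\omega=ah+\int\gamma\,\rmd U ,
\end{equation}
where the second equality says that $\Im L(v)=0$.

Let $\vartheta(t):=\gamma(t)\sgn t$, so that $h/(t-v)=e^{i\vartheta}\sin\vartheta$. Let $\varrho$ be the image of $\sin\gamma(t)\,M(\rmd t)$ under $\vartheta$, plus the atom $ah\delta_0$. It is a finite positive measure on $[-\gamma_-,\gamma_+]$. From \eqref{eq:Lprime} we get
\[
W:=hL'(v)=\int e^{i\vartheta}\,\rmd\varrho,\qquad Z:=h^2L''(v)=\int e^{2i\vartheta}\sin\vartheta\,\rmd\varrho .
\]
By \eqref{eq:nonzero} we have $W\neq0$. Write $W=|W|e^{i\chi}$.

\begin{prop}\label{prop:identity}
We have
\[
(\log f)''(y)=-\frac2{|W|^3}\int\sin^2(\vartheta-\chi)\cos(\vartheta-\chi)\,\rmd\varrho .
\]
\end{prop}
\begin{proof}
By \eqref{eq:fprime} and $\pi f(y)=h$ we have $(\log f)''=-\Im(Z/W^3)-(\Im(1/W))^2$. Hence
\begin{align*}
-|W|^3(\log f)''&=\Im(Ze^{-3i\chi})+\sin\chi\,\Im W\\
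&=\int\sin\vartheta\,\big(\sin(2\vartheta-3\chi)+\sin\chi\big)\,\rmd\varrho\\
&=\int2\sin\vartheta\cos(\vartheta-2\chi)\sin(\vartheta-\chi)\,\rmd\varrho\\
&=\int\big(\sin(2\vartheta-2\chi)+\sin2\chi\big)\sin(\vartheta-\chi)\,\rmd\varrho .
\end{align*}
The term with $\sin2\chi$ vanishes, because $\int\sin(\vartheta-\chi)\,\rmd\varrho=\Im(We^{-i\chi})=0$.
\end{proof}

\subsection{An inequality for the angles}

It remains to see that none of the vectors which add up to $W$ makes an obtuse angle with $W$.

\begin{prop}\label{prop:acute}
We have $\cos(\vartheta-\chi)\geq0$ for all $\vartheta\in[-\gamma_-,\gamma_+]$.
\end{prop}
\begin{proof}
Since $\gamma_-+\gamma_+<\pi$, each such $e^{i\vartheta}$ is a nonnegative combination of $e^{-i\gamma_-}$ and $e^{i\gamma_+}$. By symmetry it suffices to prove that $\Re(We^{-i\gamma_+})\geq0$.

For $U$-almost every $t$ we have $K(t)>0$, hence $K(t)\geq1$ by \eqref{eq:gap}. Then \eqref{eq:angles} and the monotonicity of $\gamma$ give
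\begin{equation}\label{eq:small}
\gamma(t)\leq K(t)\gamma(t)\leq\omega .
\end{equation}
Put $T:=\pi-\gamma_+=\gamma_-+\omega\in(0,\pi)$ and
\[
g(\gamma):=\sin\gamma\cos(T-\gamma)=\tfrac12\big(\sin T+\sin(2\gamma-T)\big).
\]
Then $\Re(We^{-i\gamma_+})=\sin T-E$, where
\[
E:=ah\cos T+g(\gamma_-)+\int_{t<0}g(\gamma)\,\rmd U+\int_{t>0}\sin\gamma\cos(T+\gamma)\,\rmd U .
\]
The function $g$ is convex on $[0,T/2]$ and $g(0)=0$. So $g(\gamma)/\gamma$ increases on $(0,T/2]$, from $\cos T$ to $(\sin T)/T$.

\smallskip
\emph{Case I: $\omega\leq T/2$.} We have $\sin\gamma\cos(T+\gamma)\leq g(\gamma)$. By \eqref{eq:small} and \eqref{eq:angles},
\[
E\leq g(\gamma_-)+\frac{g(\omega)}\omega\Big(ah+\int\gamma\,\rmd U\Big)=g(\gamma_-)+g(\omega)=\sin T .
\]

\emph{Case II: $\omega>T/2$.} For $t<0$ we have $\gamma\leq\gamma_-<T/2$, so $g(\gamma)\leq\gamma(\sin T)/T$. For $t>0$ we have $T+\gamma\leq\pi$, so $\sin\gamma\cos(T+\gamma)\leq\gamma(\cos T)_+\leq\gamma(\sin T)/T$. Therefore
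\[
E\leq\frac{\sin T}T\Big(ah+\gamma_-+\int\gamma\,\rmd U\Big)=\sin T .\qedhere
\]
\end{proof}

\subsection{Products of random matrices}

\begin{thm}\label{thm:logconcave}
Let $\mu\in\calP_+$ be $\boxtimes$-infinitely divisible, with any $a\geq0$ and with $\kappa=K(t)\,\rmd t$ satisfying \eqref{eq:gap}. Then $\mu$ is multiplicatively log-concave.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:cont} we may assume that $a>0$. The continuous density $f$ is unimodal by Theorem~\ref{thm:admissible}, so $\{f>0\}$ is an interval. On this interval $(\log f)''\leq0$ by Propositions~\ref{prop:identity} and~\ref{prop:acute}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
By \eqref{eq:examples} we have
\[
K=\sum_is_i\mathbf 1_{(-\infty,\,1/2-b_i)}+\sum_jt_j\mathbf 1_{(c_j-1/2,\,\infty)},
\]
which satisfies \eqref{eq:gap}. Unless $X$ is constant, the density of $X^d$ at the point $e^{dy}$ equals $|d|^{-1}e^{-dy}f(y)$. This is a log-concave function of $y$, so $X^d$ is unimodal.
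\end{proof}

\begin{cor}
Fix $n\geq1$. Let $G_1,\dots,G_n$ be independent matrices, where $G_j$ has size $N_{j-1}\times N_j$ and i.i.d.\ centered complex Gaussian entries of variance $1/N$, $N:=\min_jN_j$. Suppose that $N\to\infty$ and $N_j/N\to b_j<\infty$ for $0\leq j\leq n$. Then the limit law of the $N$ nonzero singular values of $G_1\cdots G_n$ is multiplicatively log-concave. In particular this law, and the limit law of the squares, are unimodal.
\end{cor}
\begin{proof}
Choose $j_0$ with $b_{j_0}=1$. The limit law of the squares is the free multiplicative convolution of the laws $\Pi_{b_j}$, $j\neq j_0$, see \cite{Burda,Muller}. Now apply Theorem~\ref{thm:B}.
\end{proof}

\section{Fuss-Catalan distributions $\mu(p,r)$}

Here we prove the two parts of Theorem~\ref{thm:C}. Throughout, $p>1$ and $q:=p-1$.

\subsection{$\boxtimes$-self-decomposability for $\mu(p,r)$}

\begin{prop}
If $1\leq r\leq p$ then $\mu(p,r)$ satisfies the conditions of Proposition~\ref{prop:corner}. In particular it is $\boxtimes$-self-decomposable.
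\end{prop}
\begin{proof}
The moment generating function of $\mu(p,r)$ is $\mathcal B(z)^r$, where $\mathcal B=1+z\mathcal B^p$, see \cite{Mlot}. Solving for $z$ and writing $m=v+\frac12$, we find
\[
\ell_{\mu(p,r)}(v)=\frac{p-r}r\log m+\log\frac{m-1}{m^{1/r}-1}.
\]
For $r\geq1$ the map $m\mapsto m^{1/r}$ sends $\C^+$ into itself. So $\ell_{\mu(p,r)}$ extends analytically to $\C^+$ with bounded imaginary part, which is the Poisson integral of its boundary values. These vanish for $m>0$, and for $m<0$ they are
\[
\frac{\pi p}r-\arg\big(|m|^{1/r}e^{i\pi/r}-1\big).
\]
This expression is nonnegative and non-decreasing in $|m|$, which is condition (ii).
\end{proof}

\subsection{Log-concavity for $\mu(p,r)$}

For $0<\varphi<\pi/p$ put
\[
B:=\frac{\sin p\varphi}{\sin q\varphi}e^{i\varphi},\qquad\text{so that}\qquad B-1=\frac{\sin\varphi}{\sin q\varphi}e^{ip\varphi}.
\]
The density formula of Forrester and Liu \cite[Proposition 2.1]{FL} says the following. The point $x=B^p/(B-1)$ runs monotonically through the interior of the support of $\mu(p,r)$, and the density $f_{p,r}$ of $\log X$ is
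\begin{equation}\label{eq:FL}
f_{p,r}(\log x)=\frac1\pi|B|^r\sin r\varphi .
\end{equation}
The triangle with vertices $1$, $p/q$, $B$ has the angle $p\varphi$ at $1$. Let $\delta$ and $\epsilon$ be its angles at $p/q$ and at $B$, and put $\Theta:=(p+1+r)\varphi+3\delta$.

\begin{lem}\label{lem:sign}
The derivative $(\log f_{p,r})''(\log x)$ has the sign of
\[
D:=\frac{\sin r\varphi}r\sin\Theta-\frac{\sin q\varphi}q\sin\delta .
\]
Moreover $\Theta>\pi$ and
\begin{equation}\label{eq:cot}
\cot\delta\geq\frac1{q\varphi}-\cot q\varphi>0 .
\end{equation}
\end{lem}
\begin{proof}
Let $\zeta=\log B$, and let primes denote derivatives in $y=\log x=p\log B-\log(B-1)$. Then
\[
\zeta'=\frac{1-B}{p-qB},\qquad\zeta''=\frac{B(B-1)}{(p-qB)^3},\qquad\varphi'=\Im\zeta'=-\frac{\Im B}{|p-qB|^2}.
\]
As $\arg(p-qB)=-\delta$, we get $\zeta''e^{ir\varphi}=|\zeta''|e^{i\Theta}$ and $(\varphi')^2=q^{-1}|\zeta''|\sin q\varphi\sin\delta$. By \eqref{eq:FL},
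\[
(\log f_{p,r})''=r\Re\zeta''+r\cot(r\varphi)\Im\zeta''-\frac{r^2(\varphi')^2}{\sin^2r\varphi}=\frac{r^2|\zeta''|}{\sin^2r\varphi}\,D .
\]

The law of sines gives $\frac{\sin\epsilon}{\sin\delta}=\frac{\sin q\varphi}{q\sin\varphi}\leq\frac\varphi{\sin\varphi}$. Using $\sin\varphi\geq\varphi\cos\varphi$ we obtain
\[
\tan\frac{\epsilon-\delta}2=\frac{\sin\epsilon-\sin\delta}{\sin\epsilon+\sin\delta}\cot\frac{p\varphi}2
\leq\frac{\varphi-\sin\varphi}{\varphi+\sin\varphi}\cot\frac\varphi2
\leq\frac{1-\cos\varphi}{1+\cos\varphi}\cot\frac\varphi2=\tan\frac\varphi2 .
\]
So $\epsilon\leq\delta+\varphi$, and $\Theta=\pi-\epsilon+2\delta+(1+r)\varphi>\pi$.

Finally, $1/\Im B=\cot\varphi-\cot p\varphi$ yields $q\cot\delta=\cot\varphi-p\cot p\varphi$. The function $C(t)=1-t\cot t$ is positive and convex on $(0,\pi)$, with $C(0+)=0$. Hence $q\varphi\cot\delta=C(p\varphi)-C(\varphi)\geq C(q\varphi)>0$, which is \eqref{eq:cot}.
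\end{proof}

\begin{thm}
For $p>1$ and $0<r\leq p$, the law $\mu(p,r)$ is multiplicatively log-concave if and only if either $r\leq p-1$ or $r=p\geq2$.
\end{thm}
\begin{proof}
\emph{Case I: $0<r\leq q$.} We show that $D\leq0$, and we may assume that $\sin\Theta>0$. With $t_0:=(q-r)\varphi\geq0$ we have $\Theta=2\pi+\delta-t_0-2\epsilon$. By Lemma~\ref{lem:sign}, $\Theta>\pi$ and $\delta<\pi/2$. It follows that $0<\Theta-2\pi<\delta-t_0<\pi/2$, so $\sin\Theta\leq\sin(\delta-t_0)$. The function
\[
H(t):=\frac{\sin(q\varphi-t)}{q\varphi-t}\sin(\delta-t)
\]
is positive and log-concave on $[0,t_0]$, and $(\log H)'(0)\leq0$ by \eqref{eq:cot}. Hence $D\leq\varphi\,(H(t_0)-H(0))\leq0$.

\smallskip
\emph{Case II: $q<r<p$.} As $\varphi\to\pi/p$ we have $B\to0$ and $\delta\to0$, so $\Theta\to\pi+(1+r)\pi/p\in(2\pi,3\pi)$. Thus $D$ has a positive limit, and $f_{p,r}$ is not log-concave.

\smallskip
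\emph{Case III: $r=p$.} By \eqref{eq:FL} we have $f_{p,p}(y)=e^yf_{p,1}(y)$. By the first two cases this function is log-concave if and only if $p\geq2$.
\end{proof}

\begin{rem}
The positive free stable law of index $1/p$ is $\mu(p,1)^{-1}$, see \cite[Remark 1]{HSW}. So it is multiplicatively log-concave exactly when its index is at most $1/2$. Simon \cite{Simon} found the same threshold for the classical positive stable laws.
\end{rem}

\end{document}
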